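# The price of the restart threshold in an online conjugate gradient algorithm with a constant learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stochastic improved Fletcher-Reeves conjugate gradient (SIFR CG) method of Xue et al. [10] adds a conjugate term to the stochastic variance reduced gradient (SVRG) method, and drops it whenever the conjugate parameter exceeds a threshold $\epsilon$. Its convergence theorem requires $\epsilon<3/(8\kappa)$, where $\kappa$ is the condition number. We study how far this can be improved for sums of $m$ smooth strongly convex functions, with a constant learning rate and one sample per step. We prove a new convergence theorem, and we construct problems on which the expected error grows geometrically. If the learning rate is a small fixed multiple of the inverse smoothness constant, and $m$ and the epoch length are at least of order $\kappa$, then the admissible range of $\epsilon$ extends to order $\kappa^{-1/2}$ and no further. For $\epsilon\le\sqrt2/4$ and $\kappa\ge6$, every choice of learning rate and epoch length needs $\Omega(m+\kappa+\epsilon\sqrt m\,\kappa)$ gradients per constant-factor reduction of the expected error in the worst case. This bound is attained when $\epsilon$ is at most a small constant times $\max\{m^{-1/6},\kappa^{-1/4}\}$.

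**Keywords:** online learning; stochastic optimization; conjugate gradient; variance reduction; lower bound

**Mathematics Subject Classification:** 65K05, 68W27

## 1. Introduction

We begin with notation. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the $l_2$- and $l_1$-norms, $e_j$ for a coordinate vector, and $s_\pm=\max\{\pm s,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The problem under study is

$$\min_{w\in\mathbb R^n} f(w)=\frac1m\sum_{i=1}^m f_i(w).\tag{1.1}$$

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, and $\sigma I\preceq\nabla^2f_i\preceq\varphi I$ with $\sigma>0$.*

We put $\kappa=\varphi/\sigma$ and $\Delta(w)=f(w)-f(w_*)$, where $w_*$ is the minimizer.

The SVRG method of Johnson and Zhang [7] reduces $\mathbb E\Delta$ by a constant factor with $O(m+\kappa)$ gradients. Jin et al. [6] combined it with conjugate gradient (CG) directions, and Kou et al. [8] refined the gradient estimator. Both analyses assume that the ratio of successive stochastic gradient norms stays below a constant less than one, which already forces geometric decay. Xue et al. [10] used the improved Fletcher-Reeves parameter of Jiang and Jian [5], and restarted whenever it exceeds $\epsilon$. Their Theorem 2 asserts linear convergence for long epochs when the learning rates lie in $[\alpha_{min},\alpha_{max}]$ and

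$$8\varphi\epsilon\alpha_{max}<3\sigma\alpha_{min}.\tag{1.2}$$

Its proof also uses a curvature condition on the stochastic gradients that the algorithm does not enforce [10, Remark 2].

Defazio and Gower [3] and Zhang et al. [11] analyzed SVRG with momentum coefficients fixed in advance. For example, [11] allows momentum of order $\kappa^{-1/2}$ with epochs of length of order $\kappa^2$. A CG parameter differs from these because it depends on the samples, so different samples receive different total weights. This effect underlies the counterexamples to Adam of Reddi et al. [9], as explained by Zhou et al. [12]. Dubois-Taine et al. [4] gave a counterexample for SVRG with an Armijo search. None of these examples determines how much sample-dependent momentum SVRG can tolerate.

In this paper we address that question for one sample per step, a constant learning rate $\alpha$, and epoch length $T$. Write $L=\alpha\varphi$, and suppose that $1/T\le L\le c$ and $\epsilon\le\sqrt2/4$.

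- If $\epsilon^2(L+\epsilon^2)\min\{LT,\kappa\}\le c$, then SIFR CG converges linearly in expectation, with no hypothesis on its trajectory (Theorem 1).
- If $\epsilon^2L\min\{LT,\kappa,Lm\}\ge C$, then there is a problem on which $\mathbb E\Delta(w_k)\ge2^k\Delta(w_0)>0$ for all $k$ (Theorem 2).

Thus, for $m,T\ge\kappa/L$ and $\epsilon^2\le L$, the stability boundary is $\epsilon^2L\kappa\asymp1$. Optimizing over $\alpha$ and $T$ gives the complexity bounds stated in the abstract (Theorem 3). To our knowledge, this is the first lower bound showing that the conjugate term makes a variance reduced CG method polynomially slower than SVRG in the worst case.

Section 2 recalls SIFR CG and explains the constant $\sqrt2/4$. Section 3 contains the convergence theorem and the example. Section 4 compares the resulting complexity with that of SVRG, and Section 5 concludes.

## 2. Brief introduction of SIFR CG

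The method of [10] runs a strong Wolfe search on a sampled function and clips the result to $[\alpha_{min},\alpha_{max}]$. The search has no solution along an ascent direction of the sampled function, and [10] leaves this case unspecified. We take $\alpha_{min}=\alpha_{max}=\alpha$, which removes the ambiguity and is the most favorable case of (1.2). Remark 3 treats wider intervals.

> **Algorithm 1: SIFR CG with a constant learning rate and one sample per step**
>
> Given $w_0,T,\alpha$ and $\epsilon>0$, set $h_0=\nabla f(w_0)$. For $k=0,1,\dots$:
>
> 1. Set $u_k=\nabla f(w_k)$, $x_0=w_k$, $g_0=h_k$, $d_0=-g_0$.
> 2. For $t=1,\dots,T$, set $x_t=x_{t-1}+\alpha d_{t-1}$, draw $i_t$ uniformly, and compute
> $$g_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(w_k)+u_k,\qquad \hat\beta_t=-\frac{|\langle g_t,d_{t-1}\rangle|}{\langle g_{t-1},d_{t-1}\rangle}\cdot\frac{\|g_t\|^2}{\|g_{t-1}\|^2}.$$
> Set $\beta_t=0$ if $\hat\beta_t$ is undefined or exceeds $\epsilon$, and $\beta_t=\hat\beta_t$ otherwise. Set $d_t=-g_t+\beta_td_{t-1}$.
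> 3. Set $h_{k+1}=g_T$ and $w_{k+1}=x_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

All draws are independent. Replacing $f_i$ by $\alpha f_i$ and $\alpha$ by $1$ leaves the iterates unchanged, and we do so in every proof.

Jiang and Jian [5] obtained descent directions from a strong Wolfe search with constant below $\sqrt2/2$. An induction in the style of Al-Baali [1] shows that the threshold alone also gives descent.

**Lemma 1.** *Let $\epsilon\le\sqrt2/4$. For arbitrary vectors $g_0,g_1,\dots$, we have $0\le\beta_t\le\epsilon$ and $\|d_t+g_t\|\le\|g_t\|$. The last inequality is strict if $g_t\ne0$.*

*Proof.* The claim is clear when $t=0$ or $\beta_t=0$. Otherwise $g_{t-1},g_t\ne0$, and the induction hypothesis gives $\|d_{t-1}\|^2<-2\langle g_{t-1},d_{t-1}\rangle$. Put

$$\rho=\frac{\|g_t\|}{\|g_{t-1}\|},\qquad D=\frac{\|d_{t-1}\|}{\|g_{t-1}\|}<2,\qquad s=\frac{|\langle g_t,d_{t-1}\rangle|}{-\langle g_{t-1},d_{t-1}\rangle}<\frac{2\rho}D.$$

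Then $\beta_t=s\rho^2\in(0,\epsilon]$ and $\|d_t+g_t\|/\|g_t\|=s\rho D$. Finally, $(s\rho D)^3=(s\rho^2)^2(sD/\rho)D^2<8\epsilon^2\le1$. □

The constant cannot be increased. The next result applies, for instance, to the value $\epsilon=10$ used in the experiments of [10].

**Proposition 1.** *For each $\epsilon>\sqrt2/4$ there is an integer $J$ with the following property. If $\kappa\ge3$, $\alpha\varphi\le3/4$, $m\ge2J+7$ and $T\ge3/(\alpha\varphi)+J+4$, then $\mathbb E\Delta(w_1)/\Delta(w_0)$ is unbounded over quadratic problems on $\mathbb R^2$ satisfying Assumption 1.*

*Proof.* Choose $\rho\in(1/\sqrt2,1)$ with $\rho^3\le\epsilon$, and $J$ with $\sum_{l=0}^J\rho^{2l}>\rho^{-2}$. Let $a=2\alpha\varphi/3$, $f=\frac a2\|x\|^2$ and $w_0=e_1$.

Suppose $d_{t-1}=-r_{t-1}g_{t-1}$ and $g_t=\lambda g_{t-1}$, with $r_{t-1},\lambda>0$. Then $\hat\beta_t=\lambda^3$ and $d_t=-r_tg_t$, where $r_t=1+\lambda^2r_{t-1}$, or $r_t=1$ after a restart. While the sampled component equals $f$, we have $\lambda=1-ar_{t-1}$, so $a\le ar_t\le a+4/27<1$. At time $t_0=\lceil2/a\rceil$ this gives $x_{t_0}=ye_1$ with $0<y<1/4$.

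Put $t_1=t_0+J+1$. For $\vartheta\in(0,\pi/2)$, prescribe

$$g_{t_0+l}=\eta\rho^le_1\ \ (0\le l\le J),\qquad g_{t_1}=\eta\rho^{J+1}(-\cos\vartheta,\sin\vartheta),\qquad g_{t_1+1}=\eta e_2.$$

The corresponding iterates lie within $O(\eta)$ of $x_{t_0}$, uniformly in $\vartheta$. For a small fixed $\eta>0$ they therefore satisfy $\|g_t-ax_t\|\le\frac a2\|x_t-w_0\|$. So there is a scaled reflection $M_t$ of norm at most $a/2$ with $M_t(x_t-w_0)=g_t-ax_t$. Use the $2J+6$ components $f\pm\frac12\langle x,M_tx\rangle$, and let the others equal $f$. With probability at least $m^{-T}/T$, the prescribed run occurs and $\tau=t_1+2$.

With $r=r_{t_1-1}>\rho^{-2}$, we have $\langle g_{t_1},d_{t_1}\rangle=\|g_{t_1}\|^2(\rho^2r\cos^2\vartheta-1)$. Let $\cos^2\vartheta$ decrease to $1/(\rho^2r)<1$. This inner product decreases to zero, while the second coordinate of $d_{t_1}$ stays away from zero. Hence $\hat\beta_{t_1+1}\to-\infty$, no restart occurs, and $\|x_{t_1+2}\|\to\infty$. □

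## 3. Theoretical analysis and proposed example

Throughout this section, $\epsilon\le\sqrt2/4$. We consider one epoch that starts from an arbitrary pair $(w,h)$ and returns $(w^+,h^+)$. A superscript $+$ marks quantities of the next epoch. We put $u=\nabla f(w)$ and $x_{T+1}=x_T+d_T$, and we write

$$\mathbb A[Y_t]=\frac1T\sum_{t=1}^T\mathbb E[Y_t].$$

### 3.1. Convergence analysis

Suppose that $\mu I\preceq\nabla^2f_i\preceq LI$ after scaling. As in Moreau envelope analyses such as [2], we compare the iterates with a proximal point:

$$z=\arg\min_x\Big\{f(x)+\frac{\|x-w\|^2}{2T}\Big\},\qquad p=\nabla f(z)=\frac{w-z}T.$$

Let $B_i(x)=f_i(x)-f_i(z)-\langle\nabla f_i(z),x-z\rangle\ge0$, and let $B$ be the mean of the $B_i$. Define

$$P=f(w)-f(z)-\tfrac T2\|p\|^2=B(w)+\tfrac T2\|p\|^2,\qquad r_t=\mathbb E\|x_t-z\|^2,\qquad R=\max_{0\le t\le T+1}r_t,$$

$$G=P+\mathbb A[B(x_t)]+R/T,\qquad N=\min\{T,1/\mu\},\qquad H=\|h\|^2/T,\qquad U=\epsilon^2N\|u\|^2.$$

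Here $P$ is the progress available in the epoch. The term $H$ measures the inherited gradient, and $U$ measures the bias caused by $\beta_t$.

**Lemma 2.** *There is an absolute constant $C_1$ such that, if $1/T\le L\le10^{-4}$, then*

$$\mathbb Ef(w^+)\le f(w)-\tfrac34P+C_1(H+U),\qquad G\le21P+C_1(H+U),\tag{3.1}$$

$$\mathbb EH^+\le6LG,\qquad \mathbb E\|u^+\|^2\le4G/T+(L+\epsilon^2)(18LG+5H).\tag{3.2}$$

*Proof.* For $t\ge1$ and $i=i_t$, we have $g_t=\nabla B_i(x_t)-(\nabla B_i(w)-\nabla B(w))+p$. As in [7], $\|\nabla B_i\|^2\le2LB_i$. Since $LT\ge1$, this gives $\mathbb A\|g_t\|^2\le6LG$, and in particular $\mathbb EH^+\le6LG$. From $\|d_t\|\le\|g_t\|+\epsilon\|d_{t-1}\|$ and $(1-\epsilon)^{-2}\le3$, we get

$$W:=\frac1T\sum_{t=0}^T\mathbb E\|d_t\|^2\le18LG+3H.\tag{3.3}$$

Because $\beta_t\ge0$, a one-sided bound is enough to control the bias. Convexity gives $\langle\nabla B_i(x),x-z\rangle\ge B_i(x)\ge\langle\nabla B_i(w),x-w\rangle$. Hence

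$$-\langle g_t,x_t-z\rangle\le\langle\nabla B_i(w),w-z\rangle+|\langle u,x_t-z\rangle|.\tag{3.4}$$

The first term on the right is nonnegative, and its mean is $\langle u-p,w-z\rangle\le\|u\|\sqrt{r_0}$. Both $r_0$ and $\frac1T\sum_{t=1}^Tr_t$ are at most $\min\{TG,2G/\mu\}\le2NG$. So the $\mathbb A$-average of the right side of (3.4) is at most $3\|u\|\sqrt{NG}$.

Put $q_t=\langle d_t,x_t-z\rangle$ and $Q=\frac1T\sum_{t=0}^T\mathbb E(q_t)_+$. Then $|q_0|\le T\sqrt{HG}$, and

$$q_t\le-\langle g_t,x_t-z\rangle+\epsilon\big((q_{t-1})_++\|d_{t-1}\|^2\big).\tag{3.5}$$

Taking positive parts and summing gives $Q\le\sqrt{HG}+3\|u\|\sqrt{NG}+\epsilon(Q+W)$. With (3.3) and Young's inequality, it follows that

$$\eta:=\sqrt{HG}+\epsilon(Q+W)+\tfrac12W\le2\sqrt{HG}+5\sqrt{UG}+\tfrac32W\le\frac G{100}+C(H+U).\tag{3.6}$$

Now sum the identity $\frac12r_{t+1}=\frac12r_t+\mathbb Eq_t+\frac12\mathbb E\|d_t\|^2$. Using (3.5), the unbiasedness of $g_t$ and convexity, we obtain

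$$\tfrac12r_{t'+1}+\sum_{t=1}^{t'}\mathbb E[f(x_t)-f(z)]\le\tfrac12r_0+T\eta\qquad(0\le t'\le T).\tag{3.7}$$

We have $f(x_t)-f(z)\ge B(x_t)-\|p\|\|x_t-z\|$ and $T\|p\|\sqrt R\le r_0+R/4$. So (3.7) gives $R\le6r_0+4T\eta$, and then $T\mathbb A[B(x_t)]\le3r_0+2T\eta$. Since $r_0\le2TP$, we get $G\le19P+6\eta$. Combining this with (3.6) proves the bound on $G$, and shows that $\eta\le P/4+C(H+U)$. For $t'=T$, (3.7) gives $\mathbb Ef(w^+)\le f(w)-P+\eta$. This proves (3.1).

Finally, smoothness and Young's inequality give, for $t\ge1$,

$$\mathbb Ef(x_{t+1})\le\mathbb E\big[f(x_t)-\tfrac12\|\nabla f(x_t)\|^2+\tfrac{\epsilon^2}2\|d_{t-1}\|^2+\tfrac L2\|d_t\|^2\big].$$

Also $B(x_1)\le2B(w)+L\|h\|^2$, so $\mathbb E[f(x_1)-f(x_{T+1})]\le B(x_1)+2R/T\le2G+LTH$. Summing over $t$ and using (3.3) proves (3.2). □

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Suppose that Assumption 1 holds, and that $L=\alpha\varphi$ satisfies*

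$$1/T\le L\le c_0,\qquad \Gamma:=\epsilon^2(L+\epsilon^2)\min\{LT,\kappa\}\le c_0.$$

*Then Algorithm 1 satisfies*

$$\mathbb E\Delta(w_k)\le C(1+\epsilon^2\kappa)\Big(1-\tfrac18\min\{\alpha\sigma T,1\}\Big)^k\Delta(w_0).$$

*Proof.* Let $\mu=\alpha\sigma$ and $\lambda=\mu T/(1+\mu T)$. Test the minimization defining $z$ at $w+\lambda(w_*-w)$. Strong convexity gives $P\ge\lambda\Delta(w)\ge\mu N\Delta(w)/2$.

Since $\epsilon^4\le\Gamma$, (3.2) gives $\mathbb EU^+\le(4\sqrt\Gamma+18\Gamma)G+5\Gamma H/L$. Define

$$\Phi=\Delta(w)+4C_1U+\frac H{500L}.$$

For small $c_0$, Lemma 2 yields

$$\begin{aligned}\mathbb E\Phi^+&\le\Delta(w)-\tfrac34P+C_1(H+U)+\frac G{42}+\frac{20C_1\Gamma H}L\\&\le\Delta(w)-\tfrac14P+2C_1U+\frac H{1000L}\le\Big(1-\frac{\mu N}8\Big)\Phi.\end{aligned}$$

Initially $\|h\|^2=\|u\|^2\le2L\Delta(w_0)$, so $\Phi\le C(1+\epsilon^2\kappa)\Delta(w_0)$. □

**Remark 1.** *The proof uses only $0\le\beta_t\le\epsilon$. It therefore covers every conjugate parameter that is computed from the samples drawn so far and kept in $[0,\epsilon]$.*

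**Remark 2.** *If $f$ is quadratic, the right side of (3.4) has mean at most $3B(w)+\mathbb EB(x_t)+R/T$. So $\sqrt{UG}$ can be replaced by $\epsilon G$ in (3.6), and $U$ can be dropped from (3.1) and from $\Phi$ when $\epsilon\le10^{-3}$. The condition on $\Gamma$ is then unnecessary. For small $\epsilon$, a matching example must therefore be nonquadratic.*

### 3.2. Proposed example

Suppose that, for a large absolute constant $C_0$,

$$\epsilon^2\min\{\alpha\varphi,1\}^2M\ge C_0,\qquad\text{where }M=\min\{m,T,1/(\alpha\sigma)\}.\tag{3.8}$$

For a small absolute constant $\delta$, put

$$n=\Big\lceil\frac{10^5}{\min\{\alpha\varphi,1\}}\Big\rceil,\qquad a=\frac1n,\qquad\mu=\frac1{\delta^2M},\qquad\Lambda=\frac{\epsilon^2a^2}\mu.$$

We fix $\delta$ first. We then choose $C_0$ so that $\Lambda$ is as large as needed. The constants $c,C$ below depend on neither $\delta$ nor $\Lambda$. Note that $\alpha\sigma\le\mu\le a^2$ and $\mu T,\mu m\ge\delta^{-2}$.

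The example has three ingredients.

- **A smoothed squared hinge.** Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(s)=\min\{s_-,1\}$. Let $v(x)$ have coordinates $v_l(x)=-\psi'(x_l)\ge0$. Each is 1-Lipschitz in $x_l$, and $(x_l)_--1\le v_l(x)\le(x_l)_-$.
- **Three sample types.** Let $\gamma=\epsilon^{1/3}/2$, so that $\gamma\ge\epsilon$. Set $\xi_i=1$ for $\lfloor m/8\rfloor$ indices, $\xi_i=\gamma$ for another $\lfloor m/8\rfloor$, and $\xi_i=-\zeta$ for the rest. We choose $\zeta$ so that $\sum_i\xi_i=0$. Then $0<\zeta\le1/4$, and each type has probability at least $1/9$.
- **Rare couplings.** To each pair $\{j,l\}$ of distinct coordinates assign its own set of $\lceil\delta\mu m\rceil$ indices, and for these let $A_i=a(e_j+e_l)(e_j+e_l)^{\mathsf T}$. This uses at most $\delta\mu n^2m\le m$ indices. Let $A_i=0$ for the others, and let $\bar A$ be the mean of the $A_i$.

Each pair has probability between $\delta\mu$ and $2\delta\mu$. Therefore

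$$\|\bar Ax\|_1\le\mathbb E_i\|A_ix\|_1\le4\delta\mu\|x\|_1.\tag{3.9}$$

The scaled components are

$$f_i(x)=\frac\mu2\|x\|^2+a(1-\xi_i)\sum_{l=1}^n\psi(x_l)+\frac12\langle x,A_ix\rangle.\tag{3.10}$$

Their Hessians lie between $\mu I$ and $4aI$, so the functions $f_i/\alpha$ satisfy Assumption 1. The minimum of $f$ is $f(0)=0$. Abbreviating $\xi_{i_t},A_{i_t}$ to $\xi_t,A_t$, we have

$$g_t=s_t-a\xi_tv(w)+\nu_t,\tag{3.11}$$

where

$$s_t=\mu x_t-a(1-\xi_t)v(x_t),\qquad \nu_t=A_t(x_t-w)+\bar Aw.$$

The mechanism is as follows. If one coordinate of the snapshot $w$ is negative, the noise in that coordinate is large. The restart rule gives extra weight only to the samples that push this coordinate upward, and so drives it far into the region of low curvature. A rare coupling then makes another coordinate negative. A snapshot taken soon afterwards repeats the process on a larger scale.

### 3.3. Divergence analysis

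For a coordinate $j$, let $x^\perp$ denote $x$ with its $j$th entry set to zero. We say that $(w,h)$ has *load* $\ell\ge1$ if, for some $j$ and with $X=\epsilon a\ell/\mu$,

$$v_j(w)=\ell,\qquad\|v(w)^\perp\|_1\le\delta\epsilon\ell,\qquad\|w\|_1\le\delta X,\qquad H\le\delta^2a\mu X^2.\tag{3.12}$$

All other pairs have load zero. We will use the identities

$$\mu X=\epsilon a\ell,\qquad aX=\Lambda\ell/\epsilon,\qquad\mu X^2=\Lambda\ell^2.$$

Lemmas 3–5 concern an epoch satisfying (3.12). We write $y_t=x_{t,j}$.

**Lemma 3.** *We have $\|u\|_1\le2a\ell$, and*

$$\mathbb A\|x_t\|^2\le CX^2,\qquad R\le CT\mu X^2,\qquad\mathbb EH^+\le Ca\mu X^2,\tag{3.13}$$

$$\mathbb A\big[\mu\|x_t^\perp\|_1+\|s_t^\perp\|_1+\|\nu_t\|_1\big]\le C\delta\mu X,\qquad\mathbb A\big[\|v(x_t)\|_1+\|d_{t-1}\|_1\big]\le C\ell.\tag{3.14}$$

*Proof.* The bound on $u=\mu w-av(w)+\bar Aw$ follows from (3.9) and (3.12). It gives $U\le4\mu X^2$. Since $\psi(w_l)\le v_l(w)(1+v_l(w))$, we also have $P\le f(w)\le C\mu X^2$. Lemma 2 with $L=4a$ now gives $\mathbb Ef(w^+)+G\le C\mu X^2$, which implies (3.13).

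Each $s_{t,l}$ has the sign of $x_{t,l}$, and $\mu|x_{t,l}|\le|s_{t,l}|\le|x_{t,l}|$. Hence

$$|x_{t+1,l}|\le|x_{t,l}|-|s_{t,l}|+av_l(w)+|\nu_{t,l}|+\epsilon|d_{t-1,l}|.$$

Moreover, $\sum_{t=0}^T|d_{t,l}|\le(1-\epsilon)^{-1}\sum_{t=0}^T|g_{t,l}|$ and $\epsilon/(1-\epsilon)\le0.6$. Summing over $t$ and using (3.11), we find

$$\mathbb A|s_{t,l}|\le4\Big(\frac{|w_l|+|h_l|}T+av_l(w)+\mathbb A|\nu_{t,l}|\Big).\tag{3.15}$$

By (3.12), $\|h\|_1\le\sqrt n\|h\|\le\delta\sqrt{\mu T}X$. Thus $(\|w\|_1+\|h\|_1)/T\le2\delta\mu X$.

Put $S=\mathbb A\|s_t^\perp\|_1$. By (3.13), $\mu\mathbb A\|x_t\|_1\le S+C\mu X$. By (3.9), $\mathbb A\|\nu_t\|_1\le4\delta S+C\delta\mu X$. Summing (3.15) over $l\ne j$ gives $S\le16\delta S+C\delta\mu X$, which proves the first part of (3.14).

For $l=j$, (3.15) gives $\mathbb A|s_{t,j}|\le Ca\ell$. The second part now follows from $\mathbb E|s_{t,l}|\ge a\mathbb Ev_l(x_t)$ and the bound on $\sum_t|d_{t,l}|$. □

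The next lemma is where the formula for $\hat\beta_t$ enters.

**Lemma 4.** *There are absolute constants $c_3,c_4>0$ such that $\frac1T\sum_{t=1}^T\mathbb P(|y_t|\ge c_3X)\ge c_4$.*

*Proof.* Put $\lambda_t=v_j(x_t)/\ell\ge0$ and $\chi_t=\xi_t+(1-\xi_t)\lambda_t$. Define $b_t$ by $-g_t=a\ell(\chi_te_j+b_t)$. Then

$$a\ell b_t=-\mu y_te_j-s_t^\perp+a\xi_tv(w)^\perp-\nu_t,$$

so Lemma 3 gives

$$\mathbb A\|b_t\|\le\epsilon\big(\mathbb A|y_t|/X+C\delta\big).\tag{3.16}$$

Fix $t\ge3$. Let $D=d_{t-1}/(a\ell)$ and $\varrho_t=\|b_t\|+\|b_{t-1}\|+\|b_{t-2}\|$. Let $I_t$ be the indicator of the event $(\xi_{t-2},\xi_{t-1},\xi_t)=(1,1,\gamma)$. We claim that every run satisfies

$$\beta_tD_j\ge\frac\epsilon{40}I_t-\lambda_t-330\varrho_t.\tag{3.17}$$

We first estimate $\hat\beta_t$ under the condition

$$\varrho_t<\epsilon|D_j|/300.\tag{3.18}$$

Lemma 1 gives $\|D-\chi_{t-1}e_j\|\le|\chi_{t-1}|+2\varrho_t$. With (3.18), this forces $\chi_{t-1}D_j>0$ and $\|D\|\le3|\chi_{t-1}|$. Hence

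$$\varrho_t\le\frac\epsilon{100}|\chi_{t-1}|,\qquad\varrho_t\|D\|\le\frac\epsilon{100}|\chi_{t-1}D_j|.$$

Put $\rho=|\chi_t/\chi_{t-1}|$. Both $\|g_t\|/\|g_{t-1}\|$ and $|\langle g_t,D\rangle/\langle g_{t-1},D\rangle|$ then lie between $\frac{\rho-\epsilon/100}{1+\epsilon/100}$ and $\frac{\rho+\epsilon/100}{1-\epsilon/100}$. Since $\gamma\ge\epsilon$, we conclude that

$$0.9\rho^3\le\hat\beta_t\le1.1\rho^3\qquad\text{if (3.18) holds and }\rho\ge\gamma.\tag{3.19}$$

*Downward directions are discarded.* Suppose that (3.18) holds and $D_j<0$. Then $\chi_{t-1}<0$, so $\xi_{t-1}=-\zeta$ and $|\chi_{t-1}|\le1/4$.

- If $\xi_t\in\{1,\gamma\}$, then $\rho\ge4\gamma$, and $\hat\beta_t\ge7\epsilon$.
- If $\xi_t=-\zeta$, then $|\chi_t-\chi_{t-1}|\le\frac54a|D_j|\le4a|\chi_{t-1}|$. So $\rho\ge0.99$, and $\hat\beta_t>\epsilon$.

In both cases $\beta_t=0$. If (3.18) fails, then $|\beta_tD_j|\le300\varrho_t$. Thus we always have

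$$\beta_tD_j\ge-300\varrho_t.\tag{3.20}$$

*Some upward directions are kept.* Suppose that $I_t=1$, $\lambda_t\le\gamma/2$ and $\varrho_t<\epsilon/1200$. Then $\chi_{t-2}=\chi_{t-1}=1$. Since $\|d_{t-2}\|\le2\|g_{t-2}\|$,

$$D_j\ge1-\varrho_t-2\epsilon(1+\varrho_t)>1/4.$$

So (3.18) holds, and $\gamma\le\rho\le1.5\gamma$. By (3.19), $\epsilon/10\le\hat\beta_t\le\epsilon$. Therefore $\beta_tD_j\ge\epsilon/40$. In all other cases, (3.17) follows from (3.20). This proves the claim.

We have $\mathbb E\chi_t=\mathbb E\lambda_t$ and $\mathbb EI_t\ge9^{-3}$. So (3.17) gives $\mathbb Ed_{t,j}\ge a\ell(c\epsilon-331\,\mathbb E\varrho_t)$. On the other hand, (3.13) and $\mu T\ge\delta^{-2}$ give

$$\sum_{t=3}^T\mathbb Ed_{t,j}=\mathbb E[y_{T+1}-y_3]\le2\sqrt R\le C\delta T\mu X=C\delta T\epsilon a\ell.$$

Combining these with (3.16), we get $c\le C\,\mathbb A|y_t|/X+C\delta$. For small $\delta$, it follows that $\mathbb A|y_t|\ge2c_3X$ with $c_3$ absolute. The lemma now follows from $\mathbb A[y_t^2]\le CX^2$ and the Cauchy-Schwarz inequality. □

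**Lemma 5.** *With probability at least $c\delta\epsilon^2/\Lambda$, the pair $(w^+,h^+)$ has load at least $c\Lambda\ell/\epsilon$.*

*Proof.* Call a time $t\in\{1,\dots,T-n\}$ *good* if

$$c_3X\le|y_t|\le C_3X,\qquad\|x_t^\perp\|_1\le C_3\delta X,\qquad\|v(x_t)\|_1+\|d_{t-1}\|_1\le C_3\ell.$$

This property is determined before $i_t$ is drawn. We have $n/T\le\delta^2$. By Lemmas 3 and 4 and Markov's inequality, for a large absolute $C_3$ the expected number of good times is at least $c_4T/2$.

Fix a good time $t$. Since $y_t\ge-1-C_3\ell>-c_3X$, we have $y_t\ge c_3X$. For small $\delta$, we also have $\|x_t^\perp\|_1+\|w\|_1\le y_t/20$. So at least $n/2$ coordinates $j'\ne j$ satisfy $|x_{t,j'}|\le ay_t/8$. With conditional probability at least $n\delta\mu/2$, the index $i_t$ is assigned to such a pair $\{j,j'\}$. In that case,

$$A_t(x_t-w)=K(e_j+e_{j'}),\qquad0.95ay_t\le K\le1.05ay_t,\qquad K\ge c\Lambda\ell/\epsilon.\tag{3.21}$$

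Let $r=\lfloor n/100\rfloor$ and $t<t'\le t+r$. Unrolling the directions gives

$$x_{t'}-x_t=\omega d_{t-1}-\sum_{t''=t}^{t'-1}\omega_{t''}g_{t''},\qquad0\le\omega\le0.6,\quad1\le\omega_{t''}\le1.6.\tag{3.22}$$

Every sample satisfies $\|g_{t''}\|_1\le4a\|x_{t''}-w\|_1+2a\ell$. Since $ar\le0.01$, (3.22) implies $\|x_{t'}-w\|_1\le CX$ throughout this window, whatever samples are drawn. By (3.9), the conditional mean of

$$Z=\sum_{t'=t+1}^{t+r}\|A_{t'}(x_{t'}-w)\|_1$$

is at most $Cr\delta\mu X\le\ell/2$. Let $\mathcal E_t$ be the event that $t$ is good, that a pair as in (3.21) is drawn, and that $Z\le\ell$. Then

$$\mathbb P(\mathcal E_t)\ge\tfrac14n\delta\mu\,\mathbb P(t\text{ is good}).\tag{3.23}$$

We next locate the iterates on $\mathcal E_t$. Let $V_l=\max_{t\le t'\le t+r}|x_{t',l}-x_{t,l}|$. Within the window,

$$|s_{t'',l}|\le\mu|x_{t,l}|+\tfrac54av_l(x_t)+2aV_l.$$

Substituting (3.11) into (3.22) therefore gives

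$$\big|x_{t',l}-x_{t,l}+\omega_tK\mathbf 1_{l\in\{j,j'\}}\big|\le\pi_l+0.04V_l,$$

where the numbers $\pi_l\ge0$ do not depend on $t'$ and satisfy

$$\sum_l\pi_l\le\|d_{t-1}\|_1+1.6Z+1.6r\big(\mu\|x_t\|_1+\tfrac54a\|v(x_t)\|_1+a\|v(w)\|_1+\|\bar Aw\|_1\big)\le C\ell.$$

It follows that $\sum_{l\ne j,j'}V_l\le C\ell$. For large $\Lambda$, it also follows that $V_j,V_{j'}\le2K$. Hence $y_{t'}>0$, and

$$x_{t',j'}\le ay_t/8-K+0.08K+C\ell\le-K/2-1.$$

We have shown that on $\mathcal E_t$, for $t<t'\le t+r$,

$$v_{j'}(x_{t'})\ge K/2\ge c\Lambda\ell/\epsilon,\qquad\sum_{l\ne j'}v_l(x_{t'})\le C\ell,\qquad\|x_{t'}\|_1\le CX.$$

For large $\Lambda$, the point $x_{t'}$ thus satisfies the first three conditions of (3.12), with coordinate $j'$ and $\ell^+=v_{j'}(x_{t'})$.

The events $\mathcal E_t\cap\{t<\tau\le t+r\}$ are disjoint for different $t$. Indeed, a second occurrence of (3.21) inside the window would contradict $Z\le\ell$. By (3.23), their union has probability at least

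$$\frac{c_4T}2\cdot\frac{n\delta\mu}4\cdot\frac rT\ge c\delta\mu n^2=\frac{c\delta\epsilon^2}\Lambda.$$

On this union, the last condition of (3.12) can fail only if $H^+>\delta^2a\mu X^2(c\Lambda/\epsilon)^2$. By (3.13), that has probability at most $C\epsilon^2/(\delta\Lambda)^2$. For large $\Lambda$, this is less than half of the preceding lower bound. □

We can now prove the main result.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. If $0<\epsilon\le\sqrt2/4$ and (3.8) holds, then there are a problem satisfying Assumption 1 and a point $w_0$ for which Algorithm 1 satisfies*

$$\mathbb E\Delta(w_k)\ge2^k\Delta(w_0)>0\qquad\text{for all }k.$$

*Proof.* Use (3.10) with $w_0=-2e_1$, and let $\ell_k$ be the load of $(w_k,h_k)$. We have $v(w_0)=\frac32e_1$ and $\|h_0\|\le3a$, so $\ell_0=3/2$. For large $\Lambda$, Lemma 5 gives

$$\mathbb E[\ell_{k+1}^2\mid w_k,h_k]\ge c\delta\Lambda\ell_k^2\ge16\ell_k^2.$$

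Since $(\psi')^2\le2\psi$, we have $f(w_k)\ge a\ell_k^2/2$. Also $f(w_0)\le8a\le4a\ell_0^2$. Hence $\mathbb Ef(w_k)\ge16^kf(w_0)/8\ge2^kf(w_0)$ for $k\ge1$. □

**Remark 3.** *Suppose that $\alpha_{min}<\alpha_{max}=\alpha$, and that the strong Wolfe search returns $\alpha_{max}$ when it has no solution. Then the conclusion of Theorem 2 holds over any prescribed finite number of epochs. Indeed, Algorithm 1 has finitely many possible directions in those epochs. Choose $b$ orthogonal to none of the nonzero ones, and add $\xi_i\langle b,x\rangle$ to $f_i$. This changes neither $f$ nor $g_t$. Once $b$ is scaled up enough, each search along a nonzero direction has either no solution or only solutions above $\alpha_{max}$. The iterates then coincide with those of Algorithm 1.*

**Remark 4.** *Theorem 2 also holds for the classical Fletcher-Reeves parameter $\hat\beta_t=\|g_t\|^2/\|g_{t-1}\|^2$, with the same restart rule and $\epsilon\le1/4$. Lemma 1 then follows from $\|\beta_td_{t-1}\|<2\sqrt{\beta_t}\|g_t\|$ for $\beta_t>0$. Take $\gamma=\sqrt\epsilon/2$ and replace $\rho^3$ by $\rho^2$ in (3.19). The bound $7\epsilon$ becomes $3\epsilon$, and the rest is unchanged.*

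## 4. Comparison with SVRG

### 4.1. Problem setup

Fix $m,\sigma,\varphi$ and $\epsilon$. Call a triple $(\alpha,T,\theta)$ with $0<\theta<1$ *admissible* if Algorithm 1 satisfies $\mathbb E\Delta(w_k)=O(\theta^k)$ on every problem obeying Assumption 1, in every dimension and from every starting point. The implied constant may depend on the problem and the starting point.

An epoch uses $m+2T$ component gradients. We therefore measure the best cost of a constant-factor reduction of the error by

$$\mathcal C=\inf_{(\alpha,T,\theta)\text{ admissible}}\frac{m+2T}{1-\theta}.$$

For SVRG, the corresponding quantity is $O(m+\kappa)$ [7].

### 4.2. Complexity results

**Theorem 3.** *If $\kappa\ge6$ and $0<\epsilon\le\sqrt2/4$, then*

$$\mathcal C\ge c\,(m+\kappa+\epsilon\sqrt m\,\kappa).$$

*There is also an absolute constant $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$,*

$$\mathcal C\le C\,(m+\kappa+\epsilon\sqrt m\,\kappa+\epsilon^4m\kappa).$$

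*In particular, $\mathcal C=\Theta(m+\kappa+\epsilon\sqrt m\,\kappa)$ when $\kappa\ge6$ and $\epsilon\le\epsilon_0\max\{m^{-1/6},\kappa^{-1/4}\}$.*

*Proof.* Let $(\alpha,T,\theta)$ be admissible, and put $L=\alpha\varphi$ and $\mu=\alpha\sigma$.

We first show that $L<3$. Otherwise, take $f_i=\frac L2x^2$ on $\mathbb R$. Suppose that $|h|\ge L|w|>0$, as holds initially. Then $|x_1|\ge\frac23|h|\ge2|w|$ and $|g_1|\ge2|g_0|$. By induction, every step restarts and $|x_{t+1}|\ge2|x_t|$. So $|h^+|\ge L|w^+|\ge2L|w|$, and the method diverges.

Hence $\mu<1/2$. Now take $f_i=\frac\mu2x^2$ and $w_0>0$. By Lemma 1 and induction, $0<h\le\mu w$ in every epoch, and $(1-2\mu)x_t\le x_{t+1}\le x_t$. Thus $\theta\ge(1-2\mu)^{2T}\ge1-4\mu T$, and

$$\frac{m+2T}{1-\theta}\ge\max\Big\{m,\ \frac\kappa{4L}\Big(2+\frac mT\Big)\Big\}\ge\max\{m,\kappa/6\}.\tag{4.1}$$

By Theorem 2 and $L<3$, we have $\epsilon^2L^2\min\{m,T,\kappa/L\}<9C_0$. If the minimum is $m$ or $T$, then $(2+m/T)/L\ge c\epsilon\sqrt m$. If it is $\kappa/L$, then $\kappa/L\ge c\epsilon^2\kappa^2$, and we use $m+\epsilon^2\kappa^2\ge2\epsilon\sqrt m\,\kappa$. In each case, (4.1) gives the lower bound.

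For the upper bound, choose

$$L=\frac{c_0}{1+\epsilon\sqrt m},\qquad K=\min\Big\{\kappa,\frac{c_0}{2\epsilon^2(L+\epsilon^2)}\Big\},\qquad T=\lceil K/L\rceil.$$

For small $\epsilon_0$, we have $1\le K\le LT\le2K$. Theorem 1 then applies with $1-\theta\ge K/(8\kappa)$, so

$$\mathcal C\le\frac{8m\kappa}K+\frac{32\kappa}L.$$

Since $\epsilon^2Lm\le c_0\epsilon\sqrt m$, this gives the stated bound. Finally, $\epsilon^4m\kappa$ is at most $\epsilon\sqrt m\,\kappa$ if $\epsilon\le m^{-1/6}$, and at most $m$ if $\epsilon\le\kappa^{-1/4}$. □

Consider the ill-conditioned case $\kappa\ge\max\{m,6\}$. For $\epsilon\le\epsilon_0$, Algorithm 1 retains the $O(m+\kappa)$ guarantee of SVRG if and only if $\epsilon=O(m^{-1/2})$. For a fixed $\epsilon\le\sqrt2/4$, it loses a factor of order at least $\sqrt m$, however $\alpha$ and $T$ are chosen.

## 5. Conclusions

We analyzed SIFR CG with a constant learning rate and one sample per step. When $\alpha\varphi$ is a small constant and $m,T$ are at least of order $\kappa$, the condition $\epsilon=O(1/\kappa)$ of [10] can be relaxed to $\epsilon=O(\kappa^{-1/2})$, and our example shows that this order is optimal. For small thresholds, the same example determines the worst-case complexity up to a constant factor.

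Several questions remain open. Our lower bounds concern the expected error and are driven by rare runs, so they do not establish almost sure divergence. We do not know whether the term $\epsilon^4m\kappa$ in Theorem 3 is necessary. Mini-batches and last-iterate snapshots, which the experiments of [10] use, also need a separate analysis.

## References

1. M. Al-Baali, Descent property and global convergence of the Fletcher-Reeves method with inexact line search, *IMA J. Numer. Anal.*, **5** (1985), 121–124.
2. D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.*, **29** (2019), 207–239.
3. A. Defazio, R. M. Gower, *The power of factorial powers: New parameter settings for (stochastic) optimization*, arXiv:2006.01244, 2020.
4. B. Dubois-Taine, S. Vaswani, R. Babanezhad, M. Schmidt, S. Lacoste-Julien, *SVRG meets AdaGrad: Painless variance reduction*, arXiv:2102.09645, 2021.
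5. X. Jiang, J. Jian, Improved Fletcher-Reeves and Dai-Yuan conjugate gradient methods with the strong Wolfe line search, *J. Comput. Appl. Math.*, **348** (2019), 525–534.
6. X. B. Jin, X. Y. Zhang, K. Huang, G. G. Geng, Stochastic conjugate gradient algorithm with variance reduction, *IEEE Trans. Neural Networks Learn. Syst.*, **30** (2019), 1360–1369.
7. R. Johnson, T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, Advances in Neural Information Processing Systems, 2013.
8. C. Kou, F. Gao, Y. H. Dai, Mini-batch stochastic conjugate gradient algorithms with minimal variance, *J. Comput. Math.*, **43** (2025), 1045–1062.
9. S. J. Reddi, S. Kale, S. Kumar, *On the convergence of Adam and beyond*, International Conference on Learning Representations, 2018.
10. W. Xue, P. Wan, Q. Li, P. Zhong, G. Yu, T. Tao, An online conjugate gradient algorithm for large-scale data analysis in machine learning, *AIMS Mathematics*, **6** (2021), 1515–1537.
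11. W. Zhang, W. Gao, Y. Ye, M. Udell, *Stochastic gradient methods with online scaling*, arXiv:2609.11751, 2026.
12. Z. Zhou, Q. Zhang, G. Lu, H. Wang, W. Zhang, Y. Yu, *AdaShift: Decorrelation and convergence of adaptive learning rate methods*, arXiv:1810.00143, 2018.
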